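\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,dsfont,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{note}{Note}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ID}{\mathds{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tth}{\tilde\theta}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{center}
{\LARGE Which Loss Models Are Determined by Truncated Moments?\\[8pt]
\Large A Classification, with Sharp Single-window Results\\[4pt]
for Elliptical and Tweedie Families}

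\vspace{6mm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf\em Abstract}.
The method of truncated moments (MTuM) fits a loss model with $k$ parameters by matching $k$ moments of the claims that fall between fixed thresholds. It is well posed only if those moments determine the parameter. We find the models for which they do. In an analytic model with minimal sufficient observations, some choice of $k$ moment functions works for every portfolio of deductibles and limits if and only if the model is an exponential family, a Pareto-type power family, or a univariate family whose likelihood ratios take no value more than $k$ times. No continuity is asked of the moment functions. For two major classes we then show that any one set of deductibles and limits already decides the matter. In dimension two or more, the mean and covariance on a single box determine an elliptical model with a smooth decreasing generator if and only if it is normal or Student, whereas censored moments determine all of these models. The first two truncated, or payment-type, moments on a single interval determine a Tweedie model with power $p>1$ if and only if $3/2\le p\le 3$.

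\vspace{3mm}
{\bf\em Keywords \& Phrases}.
Claim Severity; Elliptical Distributions; Exponential Dispersion Models; Identifiability; Loss Models; Truncated and Censored Moments.
\end{quote}

\section{Introduction}

Severity models are fitted to claims that contain outliers and have been altered by deductibles and policy limits. This has led to estimators that use only the central part of the sample. Trimmed moments \citep{BJZ} and winsorized moments \citep{ZBG} select that part by ranks. \citet{P21} selects it by fixed thresholds, and obtains the methods of \emph{truncated} (MTuM), \emph{censored} (MCM) and \emph{payment-type} (MTCM) moments. He defines MTuM for any $k$-parameter model and any $k$ moment functions, and proves that all three equations have at most one root for the single-parameter Pareto model. He points out that in general the moment functions must be selected with care, and leaves the extension to other models open, naming location-scale and exponential dispersion families. Related nonlinear systems arise when rank-based moments are applied to payment data \citep{P21b,PB22}. The asymptotic theory of all these estimators presupposes that the moment map can be inverted.

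The known results on inversion give sufficient conditions. Truncation preserves exponential families \citep{Tukey}, and their mean-value map is one-to-one \citep{BN}. This covers the truncated normal model \citep{Cohen}. Normal and exponential families are also the setting of recent algorithms for general truncation sets \citep{DGTZ,LMZ,VW}. Uniqueness for power families belongs to the theory of entropy-like minimization \citep{BL}, and uniqueness by counting sign changes to the theory of Chebyshev systems \citep{KS}. Truncated moments of elliptical laws can be computed \citep[see, e.g.,][]{GML}, but we know of no result saying which of these laws they identify. The closest converses known to us concern sufficiency. They are the Pitman--Koopman--Darmois theorem and its extension by \citet{GK}, where a power family arises from a modified likelihood whose exponent is fixed in advance.

Here we give conditions that are both necessary and sufficient. Theorem~\ref{thm:main} shows that the three mechanisms just listed are the only ones that work for every portfolio of thresholds, however the moment functions are chosen. Its proof uses the freedom to place many thresholds. Our other two main results do without this freedom and need different arguments. For one arbitrary box, Theorem~\ref{thm:ell} singles out the normal and Student laws among multivariate elliptical families. For one arbitrary interval, Theorem~\ref{thm:tw} gives the exact range of Tweedie powers for which MTuM and MTCM are well posed.

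Section~\ref{sec:gen} contains the general classification. Elliptical families are treated in Section~\ref{sec:ell} and exponential dispersion families in Section~\ref{sec:ed}. Section~\ref{sec:con} discusses limitations and open questions. Two longer proofs are deferred to Appendix~\ref{app}.

\section{Method of Truncated Moments}\label{sec:gen}

\subsection{Definition}

Let $\cX\subset\R^m$ and $\Theta\subset\R^k$ be open and connected. The ground-up loss $X$ has a positive density $f_\theta$ on $\cX$, where $\theta\in\Theta$. Mass outside $\cX$, such as an atom at zero, is allowed. A \emph{box} is a bounded nonempty set $\prod_{i=1}^m(d_i,u_i]$ whose closure lies in $\cX$. A \emph{window} is a finite union of disjoint boxes. Given a window $A$ and a locally integrable statistic $h:\cX\to\R^k$, the MTuM estimator solves $\mu_A(\theta)=\widehat\mu_A$, where
\[
\widehat\mu_A=\frac{\sum_{i=1}^n h(X_i)\ID\{X_i\in A\}}{\sum_{i=1}^n\ID\{X_i\in A\}},
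\qquad
\mu_A(\theta)=\frac{\int_A h f_\theta\,dx}{\int_A f_\theta\,dx}.
\]

\begin{defn}
The statistic $h$ is \emph{determining} if $\mu_A$ is one-to-one on $\Theta$ for every window $A$.
\end{defn}

\begin{note}
Unions of boxes arise from ordinary contracts. Suppose that a portfolio holds equal numbers of several policy types, whose deductibles and limits define disjoint boxes $B_j$. Then the average of $h$ over all retained claims estimates $\mu_A(\theta)$ with $A=\bigcup_jB_j$. \qed
\end{note}

Throughout this section we assume the following.
\begin{enumerate}[label=(A\arabic*),itemsep=0pt]
\item $\log f_\theta(x)$ is real-analytic on $\cX\times\Theta$.
\item If $\theta\ne\tth$, then $f_\theta(x)/f_{\tth}(x)$ is not constant in $x$.
\item If $x\ne\tilde x$, then $f_\theta(x)/f_\theta(\tilde x)$ is not constant in $\theta$.
\end{enumerate}
Without (A2) no statistic is determining. Condition (A3) says that $X$ is minimal sufficient.

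\begin{defn}
We distinguish three classes of models. In the first two, $g>0$ and $t:\cX\to\R^k$ are analytic.
\begin{enumerate}[itemsep=0pt]
\item[(E)] \emph{Exponential}: $f_\theta=g\exp\{a_0(\theta)+a(\theta)\cdot t\}$.
\item[(P)] \emph{Pareto-type}: $(f_\theta/g)^{\xi}=a_0(\theta)+a(\theta)\cdot t$ for a constant $\xi\neq0$.
\item[(C)] \emph{Chebyshev}: $m=1$, and for $\theta\ne\tth$ the ratio $f_\theta/f_{\tth}$ takes no value more than $k$ times.
\end{enumerate}
\end{defn}

Models in (P) are also known as power-law or $q$-exponential families.

\subsection{Identification Properties}

Write $H=(1,h)$. Note that $\mu_A(\theta)=\mu_A(\tth)$ if and only if
\begin{equation}\label{eq:equal}
\int_A (f_\theta-cf_{\tth})\,H\,dx=0\qquad\text{for some }c>0.
\end{equation}
We first record the standard sufficiency argument.

\begin{prop}\label{prop:suff}
The statistic $h=t$ is determining in classes {\rm(E)} and {\rm(P)}, and $h(x)=(x,\dots,x^k)$ is determining in class {\rm(C)}.
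\end{prop}

\begin{proof}
For $\theta\neq\tth$, the analytic function $f_\theta-cf_{\tth}$ is nonzero almost everywhere. It has the same sign almost everywhere as some $b\cdot H$, which rules out \eqref{eq:equal}. In (E), take $b\cdot H=\log f_\theta-\log(cf_{\tth})$. In (P), take $\xi^{-1}\{(f_\theta/g)^\xi-(cf_{\tth}/g)^\xi\}$. In (C), take a polynomial whose roots are the points, at most $k$ in number, where the sign changes.
\end{proof}

For the converse, assume in Lemmas~\ref{lem:match}--\ref{lem:rigid} that $h$ is determining. Put
\[
S_\theta(x)=\big(1,\nabla_\theta\log f_\theta(x)\big)\in\R^{k+1},\qquad
D_\theta(x_0,\dots,x_k)=\det\big[S_\theta(x_0),\dots,S_\theta(x_k)\big].
\]
Let $\cS_\theta$ be the space of functions spanned by the components of $S_\theta$, and let $\Theta_0=\{\theta:\dim\cS_\theta=k+1\}$. Let $L$ be the set of Lebesgue points of $h$. A nonzero vector $b\in\R^{k+1}$ \emph{matches} a function $s$ if $s(x)\,b\cdot H(x)\ge0$ for all $x\in L$. A zero of $s$ is \emph{regular} if $\nabla s\ne0$ there.

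\begin{lemma}\label{lem:match}
\begin{enumerate}[label={\rm(\roman*)},itemsep=0pt]
\item For $b\ne0$, the set $\{x\in L:b\cdot H(x)\ne0\}$ is dense in $\cX$.
\item $\Theta_0$ is open and dense in $\Theta$.
\item Every $f_\theta-cf_{\tth}$ with $\theta\neq\tth$ and $c>0$, and every $s\in\cS_\theta$, is matched by some vector.
\item If $b$ matches an analytic function $s$ and $y\in L$ is a regular zero of $s$, then $b\cdot H(y)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise $b\cdot H=0$ almost everywhere on a box $A$. Then $\mu_A$ maps $\Theta$ continuously and injectively into a hyperplane of $\R^k$, contrary to invariance of domain.

(ii) By the constant rank theorem, the derivative $\Cov_\theta(h,\nabla_\theta\log f_\theta\mid A)$ of the one-to-one map $\mu_A$ is invertible at some $\theta$. This $\theta$ lies in $\Theta_0$, so $D_\theta(x_0,\dots,x_k)\ne0$ for some points $x_i$. The claim follows because these determinants are analytic in $\theta$.

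(iii) Put $\Psi=(f_\theta-cf_{\tth})H$. If no vector matches, the convex cone generated by $\Psi(L)$ is $\R^{k+1}$, and finitely many values $\Psi(x_j)$ generate it. Hence there are numbers $t_j>0$ and linear forms $l_j$ with
\[
\sum_j\{t_j+l_j(v)\}\Psi(x_j)=v\qquad\text{for all }v\in\R^{k+1}.
\]
For $v$ in a small closed ball about $0$, let $A(\varepsilon,v)$ be the union of the cubes centered at the $x_j$ with volumes $\varepsilon\{t_j+l_j(v)\}$. The $x_j$ are Lebesgue points of $\Psi$, so the continuous map $v\mapsto\varepsilon^{-1}\int_{A(\varepsilon,v)}\Psi$ tends uniformly to the identity as $\varepsilon\to0$. By Brouwer's theorem it has a zero for small $\varepsilon$. This gives \eqref{eq:equal}, a contradiction.

Now let $s=a+v\cdot\nabla_\theta\log f_\theta$. The case $v=0$ is trivial. Otherwise $s$ is the pointwise limit of $(f_{\theta+\varepsilon v}-e^{-\varepsilon a}f_\theta)/(\varepsilon f_\theta)$ as $\varepsilon\downarrow0$, and any limit of the matching unit vectors matches $s$.

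(iv) The sets $\{s>0\}$ and $\{s<0\}$ both have density $1/2$ at the Lebesgue point $y$. Hence $b\cdot H(y)$ is both nonnegative and nonpositive.
\end{proof}

Fix $\theta^*\in\Theta_0$, and omit the subscript from $S,\cS,D$ when $\theta=\theta^*$. For $\theta\in\Theta_0$, let $\cG_\theta$ be the set of $y=(y_1,\dots,y_k)\in\cX^k$ such that each $y_j$ is a regular zero of $D_\theta(\cdot,y)$. This set is open and dense. Indeed, by analyticity it suffices to make one given $y_j$ regular. Choose it where some partial derivative $\partial_lS_\theta$ is nonzero. This derivative has first component $0$, so it is independent of $S_\theta(y_j)$. Then choose the other $k-1$ points to complete a basis.

The next lemma removes $h$ from the problem.

\begin{lemma}\label{lem:zeros}
If $y\in\cX^k$ and $x_0$ is a regular zero of $D(\cdot,y)$, then $D_\theta(x_0,y)=0$ for every $\theta\in\Theta$.
\end{lemma}

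\begin{proof}
By continuity we may assume $\theta\in\Theta_0$. Consider tuples $y\in\cG_\theta\cap\cG_{\theta^*}\cap L^k$ for which $H(y_1),\dots,H(y_k)$ are linearly independent. They are dense in $\cX^k$, as one sees by choosing the $y_j$ in turn with Lemma~\ref{lem:match}(i). For such a tuple let $b\ne0$ be orthogonal to all $H(y_j)$. By parts (iii) and (iv), each of $D(\cdot,y)$ and $D_\theta(\cdot,y)$ is matched by $b$ or by $-b$. By part (i), their product does not take both signs on $\cX$. This conclusion extends by continuity to every $y\in\cX^k$. Since $D(\cdot,y)$ changes sign at $x_0$, the other factor must vanish there.
\end{proof}

\begin{lemma}\label{lem:dich}
Either the model is in class {\rm(C)}, or some $s\in\cS$ has $k+1$ regular zeros at which $S$ takes distinct values.
\end{lemma}

\begin{lemma}\label{lem:rigid}
In the second case of Lemma~\ref{lem:dich}, the model is in class {\rm(E)} or {\rm(P)}, with $g=f_{\theta^*}$ and $t=\nabla_\theta\log f_\theta|_{\theta=\theta^*}$.
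\end{lemma}

These two lemmas are proved in Appendix~\ref{app}. Together with Proposition~\ref{prop:suff} they give the main result of this section.

\begin{thm}\label{thm:main}
Under {\rm(A1)--(A3)}, a determining statistic exists if and only if the model is in class {\rm(E)}, {\rm(P)} or {\rm(C)}. In particular, for $m\ge2$ only exponential and Pareto-type families have one.
\end{thm}

\begin{note}
The choice of moment functions thus reduces to two candidates: the score at one fixed point of $\Theta_0$ and, when $m=1$, the first $k$ powers. If neither is determining, then no statistic is.

For example, take the multivariate Pareto density proportional to $(1+\sum_ix_i/\sigma_i)^{-\alpha-m}$ on $(0,\infty)^m$, with $m\ge2$. When $\alpha$ is known, it is in (P) with $t(x)=x$. When $\alpha$ is unknown, no determining statistic exists. Indeed, the functions $\log f_\theta$ then span an infinite-dimensional space, and so do the functions $f_\theta^\xi$ for each $\xi\ne0$. \qed
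\end{note}

When only a single box or interval is available, Lemma~\ref{lem:match}(iii) no longer applies. We use instead a standard fact about the Brouwer degree \citep[Chapter~1]{Deim}.

\begin{lemma}\label{lem:deg}
Let $F_t:\Theta\to\R^k$ be one-to-one for each $t$ in a convex subset of a Euclidean space, and jointly continuous in $(\theta,t)$. Then the Jacobian determinants of the $F_t$, at points near which they are continuously differentiable, do not take both signs.
\end{lemma}

\begin{proof}
By injectivity, the local degree of $F_t$ at $\theta$ is defined. It is locally constant in $(\theta,t)$ by homotopy invariance, hence constant. It equals the sign of the Jacobian determinant whenever that is nonzero.
\end{proof}

\section{Elliptical Distributions}\label{sec:ell}

Let $m\ge2$ and $\cX=\R^m$. Let $G$ be infinitely differentiable on $(0,\infty)$, with $G>0$, $G'<0$ and $\int G(|z|^2)\,dz=1$. Consider
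\[
f_\theta(x)=(\det\Sigma)^{-1/2}\,G\big(\rho_\theta(x)\big),\qquad
\rho_\theta(x)=(x-\ell)^{\top}\Sigma^{-1}(x-\ell),
\]
where $\theta=(\ell,\Sigma)$ consists of a location vector and a positive definite matrix. Analyticity is not assumed. The class includes the scale mixtures of normal laws and the power exponential laws. Coordinatewise logarithms map boxes to boxes, so the results apply equally to log-elliptical losses.

\subsection{Method of Truncated Moments}

\begin{thm}\label{thm:ell}
Let $A$ be any one box. The mean vector and covariance matrix of $X$ given $X\in A$ determine $(\ell,\Sigma)$ if and only if the family is normal or Student, that is,
\[
G(\rho)=Ce^{-b\rho}\qquad\text{or}\qquad G(\rho)=C(1+b\rho)^{-(\nu+m)/2},\qquad b,\nu>0.
\]
\end{thm}

\begin{proof}
Let $h$ list the monomials of degrees one and two, so that $H$ is a basis of the space $\cP$ of polynomials of degree at most two. The normal and Student families are in (E) and (P) with $t=h$, and Proposition~\ref{prop:suff} applies.

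Conversely, suppose that $\mu_A$ is one-to-one. It is continuous, because $\theta\mapsto f_\theta$ is continuous in $L^1$. After an affine change of variables, $A=(-1,1]^m$. Put $R=-G/G'>0$.

\medskip\noindent\emph{Step 1: the sign of the Jacobian.}
Suppose that $\ell$ is outside the closure of $A$. The Jacobian determinant $J(\theta)$ of $\mu_A$ is then a positive multiple of
\[
\det\int_A H\,\big(G(\rho_\theta),\,G'(\rho_\theta)\nabla_\theta\rho_\theta\big)^{\top}dx
=\det\int_A H\,\big(R(\rho_\theta),\,-\nabla_\theta\rho_\theta\big)^{\top}\,|G'(\rho_\theta)|\,dx .
\]
Here $R(\rho_\theta)$ may be replaced by its orthogonal projection $q_\theta$ onto $\cP$ in $L^2(A,|G'(\rho_\theta)|dx)$. The components of $\nabla_\theta\rho_\theta$ form a basis of the polynomials in $\cP$ that vanish at $\ell$. Column operations therefore replace $q_\theta$ by the constant $q_\theta(\ell)$. The basis $(1,-\nabla_\theta\rho_\theta)$ of $\cP$ has the same orientation for all $\theta$, since $\Theta$ is connected, and Gram determinants are positive. Hence, up to one global sign,
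\begin{equation}\label{eq:signJ}
\operatorname{sign}J(\theta)=\operatorname{sign}q_\theta(\ell).
\end{equation}
By Lemma~\ref{lem:deg}, $q_\theta(\ell)$ does not take both signs.

\medskip\noindent\emph{Step 2: a differential inequality.}
Use the coordinates $y=x_1+x_2$, $\eta=x_1-x_2$ and $\zeta=(x_3,\dots,x_m)$. For $q\in\cP$ let $[q]$ be the coefficient of $\eta^2$. Fix $\eta_0>0$ and define the positive even functions
\[
\Lambda(y)=R(y^2+\eta_0^2),\qquad \omega(y)=|G'(y^2+\eta_0^2)|.
\]
For $y_0\in\R$ and small $\delta,\varepsilon>0$, choose $\theta$ so that
\[
\rho_\theta=(y_0+\delta y)^2+(\eta_0+\varepsilon\eta)^2+\varepsilon^2|\zeta|^2 .
\]
In the new coordinates $\ell=(-y_0/\delta,-\eta_0/\varepsilon,0)$. Let $\Pi_\delta$ be the projection onto $\cP$ for the weight $\omega(y_0+\delta y)$ on $A$, and let $\Pi=\Pi_0$ be the unweighted projection. As $\varepsilon\to0$ with $\delta$ fixed, $q_\theta\to\Pi_\delta\Lambda(y_0+\delta y)$. Therefore
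\begin{equation}\label{eq:eps}
\varepsilon^2q_\theta(\ell)\longrightarrow\eta_0^2\,\big[\Pi_\delta\Lambda(y_0+\delta y)\big].
\end{equation}

We expand the right side in $\delta$. Put $\kappa=\omega'(y_0)/\omega(y_0)$. The weight is proportional to $1+\kappa\delta y+O(\delta^2)$, so
\[
\Pi_\delta y^3=\Pi y^3+\kappa\delta\,\Pi\big(y^4-y\,\Pi y^3\big)+O(\delta^2).
\]
Since the cube is centrally symmetric, $\Pi y^3$ is odd and hence linear. Thus $\Pi y^3$ and $y\,\Pi y^3$ are elements of $\cP$ without an $\eta^2$ term. So are the Taylor terms of $\Lambda(y_0+\delta y)$ of degree at most two. It follows that
\begin{equation}\label{eq:delta}
\big[\Pi_\delta\Lambda(y_0+\delta y)\big]
=\frac{\delta^4}{24}\,[\Pi y^4]\,\big\{\Lambda''''(y_0)+4\kappa\Lambda'''(y_0)\big\}+O(\delta^5).
\end{equation}
Expanding in Legendre polynomials gives, up to additive constants,
\[
\Pi x_1^4=\tfrac67x_1^2,\qquad \Pi(x_1^3x_2)=\tfrac35x_1x_2,\qquad \Pi(x_1^2x_2^2)=\tfrac13(x_1^2+x_2^2).
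\]
So the quadratic part of $\Pi y^4$ is $\frac{20}7(x_1^2+x_2^2)+\frac{24}5x_1x_2$, and $[\Pi y^4]=\frac{10}7-\frac65=\frac8{35}>0$.

The expression in braces in \eqref{eq:delta} equals $W'(y_0)/\omega(y_0)^4$, where
\[
W=\omega^4\Lambda'''.
\]
By \eqref{eq:signJ}--\eqref{eq:delta}, $W'$ does not take both signs. Thus $W$ is monotone on $\R$, and $W(0)=0$ because $\Lambda$ is even.

\medskip\noindent\emph{Step 3: the inequality forces $W=0$.}
We have $\omega=G(y^2+\eta_0^2)/\Lambda\le G(\eta_0^2)/\Lambda$. If $W(y_1)\ne0$ for some $y_1>0$, monotonicity of $W$ gives a constant $C>0$ with
\[
|\Lambda'''|\ge C\Lambda^4\qquad\text{on }[y_1,\infty).
\]

Suppose that $W(y_1)<0$. Then $\Lambda''$ is nonincreasing on $[0,\infty)$, and it must be nonnegative there because $\Lambda>0$. As $\Lambda'(0)=0$, we get $\Lambda\ge\Lambda(0)$. Hence $\Lambda'''\le-C\Lambda(0)^4$ on $[y_1,\infty)$, which contradicts $\Lambda''\ge0$.

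Suppose that $W(y_1)>0$. If $\Lambda''\le0$ throughout $[y_1,\infty)$, the positive concave function $\Lambda$ would be nondecreasing there. Then $\Lambda'''$ would be bounded below by a positive constant, which is incompatible with $\Lambda''\le0$. So the increasing function $\Lambda''$ is eventually positive, and then so is $\Lambda'$. For $Z=\Lambda\Lambda'\Lambda''$ and large $y$, the weighted inequality of arithmetic and geometric means gives
\[
\frac{Z'}Z\ge\frac{\Lambda'}{\Lambda}+\frac{\Lambda''}{\Lambda'}+\frac{C\Lambda^4}{\Lambda''}
\ge\Big(\frac{\Lambda'}{\Lambda}\Big)^{1/2}\Big(\frac{\Lambda''}{\Lambda'}\Big)^{1/3}\Big(\frac{C\Lambda^4}{\Lambda''}\Big)^{1/6}
=(CZ)^{1/6}.
\]
The positive function $Z^{-1/6}$ then has derivative at most $-C^{1/6}/6$ on a half-line, which is impossible.

Hence $\Lambda'''=0$, and $\Lambda$ is affine in $y^2$. Since $\eta_0>0$ was arbitrary, $-G/G'=a_0+a_1\rho$ on $(0,\infty)$, with $a_0,a_1\ge0$. If $a_0=0$, then $G$ is a pure power and $G(|z|^2)$ is not integrable. If $a_0>0$, we obtain the normal generator when $a_1=0$ and a Student generator when $a_1>0$, where integrability gives $\nu>0$.
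\end{proof}

\begin{note}
The theorem is false for $m=1$. For example, the ratio of two distinct logistic densities equals a constant where $\cosh(a_1x+b_1)=c\cosh(a_2x+b_2)$. By Descartes' rule for exponential sums there are at most two solutions. So the logistic family is in (C). \qed
\end{note}

\subsection{Method of Fixed Censored Moments}

The obstruction disappears if observations are moved to the thresholds instead of being discarded. The monotonicity used below is a strict form of an inequality of \citet{DG}.

\begin{prop}\label{prop:cens}
For every generator $G$ as above and every box, the mean vector and covariance matrix of $\big(\min\{\max(X_i,d_i),u_i\}\big)_{i\le m}$ determine $(\ell,\Sigma)$.
\end{prop}

\begin{proof}
The law of $X_i$ lies in a location-scale family with a continuous, strictly increasing cdf. The difference $\Delta$ of two distinct cdfs in this family has at most one zero. Equal censored means and variances would give $\int_{d_i}^{u_i}\Delta\,dx=\int_{d_i}^{u_i}x\Delta\,dx=0$, which requires two sign changes. So $\ell_i$ and $\Sigma_{ii}$ are determined.

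For $i\ne j$ write $\Sigma_{ij}=(\Sigma_{ii}\Sigma_{jj})^{1/2}\cos t$ with $0<t<\pi$. The censored product moment is $F(t)=\E[\phi(Z_1)\psi(Z_1\cos t+Z_2\sin t)]$. Here $(Z_1,Z_2)$ is spherical with positive density, and $\phi,\psi$ are known increasing affine functions clipped at the thresholds. Differentiating, rotating by $t$, and using the symmetry $Z_2\mapsto-Z_2$, we get
\[
F'(t)=-\tfrac12\,\E\Big[\psi'(Z_1)\,Z_2\big\{\phi(Z_1\cos t+Z_2\sin t)-\phi(Z_1\cos t-Z_2\sin t)\big\}\Big]<0 .
\]
Fubini's theorem justifies the differentiation, because $\E[|Z_2|\ID\{|Z_1|\le M\}]\le M$ for every spherical law. Thus $t$ is determined.
\end{proof}

\section{Exponential Dispersion Distributions}\label{sec:ed}

\subsection{A General Criterion}

On an interval $\cX$, a continuous exponential dispersion model \citep{Jor} can be written as
\begin{equation}\label{eq:ed}
f_\theta(x)\propto a(x,\lambda)\,e^{\beta x},\qquad\theta=(\beta,\lambda)\in\Theta .
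\end{equation}
Put $K_\lambda(x)=\partial_\lambda\log a(x,\lambda)$. Primes denote derivatives in $x$.

\begin{thm}\label{thm:ed}
Let \eqref{eq:ed} satisfy {\rm(A1)} and {\rm(A2)}. The truncated mean and variance determine $\theta$ on every box $(d,u]$ if and only if $K_\lambda''(x)$ does not take both signs as $(x,\lambda)$ varies. In that case the model is in class {\rm(C)}.
\end{thm}

\begin{proof}
Under the sign condition, each $\log(f_\theta/f_{\tth})$ with $\theta\neq\tth$ is convex or concave. It is also analytic and nonconstant, so it takes no value more than twice. Proposition~\ref{prop:suff} applies.

Conversely, for $h=(x,x^2)$ the Jacobian determinant of $\mu_A$ is $J=\det\Cov\big((X,X^2),(X,K_\lambda(X))\big)$, computed under the truncated law. For any $\delta>0$, put $Y=(X-d)/\delta$. Row and column operations give
\begin{equation}\label{eq:Jed}
\delta^{-6}J=\det\Cov\Big((Y,Y^2),\ \Big(Y,\ \frac{K_\lambda(d+\delta Y)-K_\lambda(d)-\delta YK_\lambda'(d)}{\delta^2}\Big)\Big).
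\end{equation}
Take $u=d+\delta$ and let $\delta\to0$. Then $Y$ becomes uniform, and the right side tends to a positive multiple of $K''_\lambda(d)$. Now apply Lemma~\ref{lem:deg} with $t=(d,u)$.
\end{proof}

\subsection{Truncated and Payment-type Moments for Tweedie Models}

The Tweedie model with power $p>1$ has variance equal to a dispersion parameter times the $p$th power of the mean. We take $p$ as known, and the mean and dispersion as unknown. The case $p=2$ is the gamma family. For $p\neq2$, the density on $(0,\infty)$ is proportional to $a(e^\lambda x)e^{\beta x}$, with $\beta<0$ and $\lambda\in\R$ \citep{Jor}. For $1<p<2$ the model is compound Poisson--gamma, and
\begin{equation}\label{eq:cp}
a(x)=x^{\nu-1}M(x^\nu),\qquad M(z)=\sum_{j\ge0}\frac{z^j}{j!\,\Gamma(\nu j+\nu+1)},\qquad\nu=\frac{2-p}{p-1}.
\end{equation}
For $p>2$, $a$ is the positive stable density \citep[Section XVII.6]{Feller}
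\begin{equation}\label{eq:st}
a(x)=\frac1\pi\sum_{j\ge1}(-1)^{j-1}\frac{\Gamma(j\alpha+1)}{j!}\sin(\pi j\alpha)\,x^{-j\alpha-1},\qquad\alpha=\frac{p-2}{p-1}.
\end{equation}
We use two published results.
\begin{enumerate}[label=(F\arabic*),itemsep=0pt]
\item The Wright function $M$ is entire of order $1/(1+\nu)$ and has only negative zeros, so that $M(z)=M(0)\prod_i(1+z/z_i)$ with $z_i>0$. This follows from a theorem of Laguerre \citep[see][]{BTK}.
\item If $\alpha\le1/2$, the density \eqref{eq:st} is a pointwise limit of functions $Cx^{b-1}\prod_{i\le N}(1+xy_i)^{-c_i}$ with all parameters positive \citep{BS}.
\end{enumerate}

\begin{lemma}\label{lem:K}
For $p\ne2$, put $K(x)=xa'(x)/a(x)$. Then $K$ is strictly concave if $3/2\le p<2$, and strictly convex if $2<p\le3$. If $1<p<3/2$ or $p>3$, then $K''$ takes both signs.
\end{lemma}

\begin{proof}
If $3/2\le p<2$, then $\nu\le1$. By (F1), $K=\nu-1+\nu\sum_ix^\nu/(x^\nu+z_i)$, and each term is strictly concave.

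If $1<p<3/2$, then $\nu>1$. Near $0$, $K=\nu-1+bx^\nu+\cdots$ is a power series in $x^\nu$ with $b>0$. So $K'$ and $K''$ are positive there. If $K$ were convex everywhere, it would grow at least linearly, and $a$ would grow exponentially. But $a(x)e^{\beta x}$ is integrable for every $\beta<0$.

If $2<p\le3$, then $\alpha\le1/2$. For $c>1$, the function $\log\{(1+cxy)/(1+xy)\}$ is concave in $x$. By (F2), $\log a(cx)-\log a(x)$ is convex. Dividing by $\log c$ and letting $c\downarrow1$ shows that $K$ is convex. By \eqref{eq:st}, $K(\infty)=-1-\alpha$. An affine $K$ would therefore be constant, making the density $a$ a pure power. So the analytic function $K$ is strictly convex.

If $p>3$, then $\sin(2\pi\alpha)<0$. Near infinity, $K=-1-\alpha-bx^{-\alpha}+\cdots$ is a power series in $x^{-\alpha}$ with $b>0$, so $K''<0$ there \citep[compare][]{Simon}. If $K$ were concave everywhere, then $K\le-1-\alpha$ everywhere, and $a$ would not be integrable at $0$.
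\end{proof}

\begin{thm}\label{thm:tw}
Let $p>1$, and fix any $0<d<u<\infty$. For the Tweedie model with power $p$, the following are equivalent.
\begin{enumerate}[label={\rm(\alph*)},itemsep=0pt]
\item $3/2\le p\le3$.
\item The truncated moments $\E[X^j\mid d<X\le u]$, $j=1,2$, determine both parameters.
\item The payment-type moments $\E[\min(X,u)^j\mid X>d]$, $j=1,2$, determine both parameters.
\item Some statistic $h:(0,\infty)\to\R^2$ is determining.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (a). We have $K_\lambda(x)=K(e^\lambda x)$ for $p\ne2$, and $K_\lambda(x)=\log x$ for the gamma family with shape $\lambda$. By Lemma~\ref{lem:K}, the logarithm of the ratio of two distinct densities is strictly convex, strictly concave, or affine and nonconstant. So the model is in (C), which gives (b) and (d).

For (c), let $\Delta$ be the difference of two distinct conditional cdfs given $X>d$. It vanishes at $d$ and at infinity, and $\Delta'$ has at most two zeros. By Rolle's theorem, $\Delta$ has at most one zero in $(d,\infty)$. Hence $\int_d^u\Delta\,dx$ and $\int_d^ux\Delta\,dx$ cannot both vanish, and the payment-type moments differ.

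Now assume that (a) fails. Fix $\lambda$, put $\beta=-1/\delta$, and let $\delta\downarrow0$. The variable $Y$ in \eqref{eq:Jed} has density proportional to $a(e^\lambda(d+\delta y))e^{-y}$ on $(0,(u-d)/\delta]$. By dominated convergence, $\delta^{-6}J$ tends to a positive multiple of $K''(e^\lambda d)$. By Lemma~\ref{lem:K}, this limit takes both signs as $\lambda$ varies. So (b) fails by Lemma~\ref{lem:deg}.

The Jacobian of the payment-type moments is given by the same formula under the law of $X$ given $X>d$, with $Y$ capped at $(u-d)/\delta$ in the first pair. By (F1) and \eqref{eq:st},
\[
\int_u^\infty\big(1+x+|K_\lambda(x)|\big)\,a(e^\lambda x)\,e^{-x}\,dx<\infty .
\]
The event $X>u$ therefore contributes $O(\delta^{-N}e^{-(u-d)/\delta})$, for some fixed $N$, to each expectation involved. The limit is unchanged, and (c) fails.

Finally, suppose that (d) holds. Then (A2) holds, and (A1) and (A3) are clear, so Theorem~\ref{thm:main} applies. The model is not in (C), since (b) fails. It is not in (P), since the functions $e^{\xi\beta x}$, $\beta<0$, are linearly independent. In (E), the space spanned by $1$, $x$ and $K(e^\lambda x)$ would not depend on $\lambda$. The functions $K''(e^\lambda x)$ would then be proportional to one another, so one zero of $K''$ would force $K''\equiv0$. This contradicts Lemma~\ref{lem:K}.
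\end{proof}

\section{Concluding Remarks}\label{sec:con}

We have classified the analytic loss models in which $k$ truncated moments can identify $k$ parameters for every portfolio of thresholds. The single-parameter Pareto model lies in both (E) and (C), which explains why its moment equation is so well behaved. For multivariate elliptical models, a single box rules out everything except the normal and Student laws, while censoring rules out nothing. For Tweedie models, the admissible powers run from the compound Poisson--exponential law ($p=3/2$) to the inverse Gaussian law ($p=3$).

The results concern uniqueness over the whole parameter space. They do not say when a root exists for a given sample. The proofs of failure use windows of small probability, and it remains to be seen how far the failure extends toward the parameter values met in practice. It is also open what can be gained by using more moments than parameters, and what replaces Theorem~\ref{thm:main} for spliced models, which are not analytic.

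\appendix
\section{Proofs}\label{app}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:dich}}]
We first show that $S$ has no local symmetries:
\begin{equation}\label{eq:fold}
\text{if $\iota$ is a diffeomorphism between open subsets of $\cX$ and $S\circ\iota=S$, then $\iota=\mathrm{id}$.}
\end{equation}
Let $y\in\cG_{\theta^*}$, with $y_1$ in the domain of $\iota$. Then $\iota(y_1)$ is a regular zero of $D(\cdot,y)$. Lemma~\ref{lem:zeros} gives $D_\theta(\iota(y_1),y_1,\dots,y_k)=0$, and by continuity the restriction $y\in\cG_{\theta^*}$ can be dropped. For $\theta\in\Theta_0$, varying $y_2,\dots,y_k$ shows that $S_\theta(\iota(y_1))$ and $S_\theta(y_1)$ are dependent. Their first components are $1$, so they are equal. By density this holds for all $\theta$. Thus $f_\theta(\iota(y_1))/f_\theta(y_1)$ is constant in $\theta$, and (A3) gives \eqref{eq:fold}.

\medskip\noindent\emph{Case $m\ge2$.}
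The derivative of $S$ has rank at least two at some point $x$. Otherwise, on an open set where its rank is constant, a small translation along the fibers of $S$ would contradict \eqref{eq:fold}. Choose $s\in\cS$ with a regular zero at $x$. The restriction of $S$ to the hypersurface $\{s=0\}$ has nonzero derivative at $x$. It therefore takes infinitely many values at regular zeros of $s$.

\medskip\noindent\emph{Case $m=1$.}
We use the following observation. If a nonconstant analytic function has $k+1$ zeros, then for one choice of sign it takes every small value of that sign at $k+1$ points where its derivative is nonzero. Indeed, a zero with a sign change yields one such point. A local minimum yields two for positive values, and a local maximum yields two for negative values. Choose the sign of the majority.

Suppose that some nonzero $s\in\cS$ has $k+1$ zeros. For $\delta$ in an open interval, $s-\delta$ then has simple zeros $x_0(\delta)<\dots<x_k(\delta)$, and each $x_i(\cdot)$ is a diffeomorphism onto its image. By \eqref{eq:fold}, applied to $x_j\circ x_i^{-1}$, the closed set where $S(x_i(\delta))=S(x_j(\delta))$ has empty interior for $i\neq j$. So some $s-\delta$ satisfies the second alternative.

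Suppose instead that every nonzero $s\in\cS$ has at most $k$ zeros. We show that (C) holds. If it does not, the observation gives a function $f_\theta-cf_{\tth}$ with strictly alternating signs on open intervals $I_0<\dots<I_{k+1}$. Its matching vector $b$, negated if necessary, satisfies
\[
(-1)^{k+1-i}\,b\cdot H\ge0\quad\text{on }L\cap I_i .
\]
Shrink $I_0,\dots,I_k$ so that any $k$ points taken from different ones among them form a tuple in $\cG_{\theta^*}$. By Lemma~\ref{lem:match}(i), choose $x_i\in L\cap I_i$ such that $H(x_0),\dots,H(x_k)$ is a basis and $b\cdot H(x_{k+1})>0$. Write $H(x_{k+1})=\sum_{i\le k}\lambda_iH(x_i)$.

Fix $i\le k$. There is an $s_i\in\cS$ with simple zeros at the $k$ points $x_j$, $j\le k$, $j\ne i$, and it has no other zeros. By Lemma~\ref{lem:match}(iv), its matching vector $b_i$ is orthogonal to these $H(x_j)$. Hence $b_i\cdot H(x_i)\ne0$ and $b_i\cdot H(x_{k+1})=\lambda_i\,b_i\cdot H(x_i)$. Since $s_i$ changes sign $k-i$ times between $x_i$ and $x_{k+1}$, we get $(-1)^{k-i}\lambda_i\ge0$. It follows that $b\cdot H(x_{k+1})=\sum_i\lambda_i\,b\cdot H(x_i)\le0$, a contradiction.
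\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:rigid}}]
Lemma~\ref{lem:zeros} will show that the log-density at one point is a fixed function of its values at $k$ others. We then differentiate this relation, in the manner of classical web geometry \citep{BB}, to prove that it is linear in a power or in the logarithm of the density.

Let $x_0,\dots,x_k$ be the given zeros of $s=v^*\cdot S$. Distinct values of $S$ are pairwise linearly independent, and these ones are all orthogonal to $v^*$. Hence $k\ge2$.

\medskip\noindent\emph{Step 1: curves in general position.}
Choose $\omega\in\R^m$ with rationally independent components and with $\omega\cdot\nabla s(x_i)\ne0$ for all $i$. For a small fixed $\varepsilon>0$, put
\[
\gamma_i(r)=x_i+\varepsilon(\sin\omega_1r,\dots,\sin\omega_mr),\qquad r\in\R.
\]
By Kronecker's theorem, the image of $\gamma_i$ is dense in a cube. Consequently,
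\begin{equation}\label{eq:uniq}
\text{an analytic function on $\cX$ that vanishes on an arc of some $\gamma_i$ vanishes on $\cX$.}
\end{equation}
Put $V_i=S\circ\gamma_i$. If a subspace of $\R^{k+1}$ has codimension at least one, then $V_i(r)$ lies outside it for all $r$ off a discrete set. If it has codimension at least two, then $V_i(r)$ and $V_i'(r)$ are independent modulo it for all $r$ off a discrete set. Otherwise two independent elements of $\cS$ would have zero Wronskian along $\gamma_i$, contrary to \eqref{eq:uniq}.

For $v$ near $v^*$, let $r_i(v)$ be the simple zero of $v\cdot V_i$ near $0$. The gradient of $r_i(v)$ is a nonzero multiple of $V_i(r_i(v))$. We claim that, for $2\le j\le k$ and an open dense set of such $v$, any $j$ of the vectors $V_i(r_i(v))$ are independent. This holds for $j=2$. If it first fails at $j\ge3$, then after renumbering we have, on an open set of $v$,
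\[
V_0=c_1V_1+\dots+c_{j-1}V_{j-1},
\]
where all $c_i\ne0$ and $v\mapsto(r_1,\dots,r_{j-1})$ is a submersion. Differentiate in a direction that moves only $r_1$ among these $j-1$ variables, and then in one that moves only $r_2$. This shows that $V_1'$ and $V_2'$ lie in the span of $V_0',V_1,\dots,V_{j-1}$. So the $j+1\le k+1$ vectors $V_1,\dots,V_{j-1},V_1',V_2'$ are dependent for an open set of $(r_1,\dots,r_{j-1})$. Choosing $r_1,r_2,\dots$ in turn as in the previous paragraph gives a contradiction.

Fix $v$ as in the claim with $j=k$, and put $r_i^*=r_i(v)$.

\medskip\noindent\emph{Step 2: a functional relation.}
At $(r_0^*,\dots,r_k^*)$ the function $D(\gamma_0(r_0),\dots,\gamma_k(r_k))$ vanishes. Its $i$th partial derivative there is a nonzero multiple of $v\cdot V_i'(r_i^*)\ne0$. Its zero set is therefore locally a graph $r_0=\chi(r)$, where $r=(r_1,\dots,r_k)$ and all $\chi_j\ne0$. Subscripts on $\chi$, and on $\Phi$ and $\xi$ below, denote derivatives in $r$.

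For $\sigma=(\tau,\theta)\in\R\times\Theta$ near $(0,\theta^*)$, put
\[
U_i(r_i;\sigma)=\tau+\log f_\theta(\gamma_i(r_i)),\qquad V_i(r_i;\sigma)=\nabla_\sigma U_i=S_\theta(\gamma_i(r_i)).
\]
Primes denote derivatives in $r_i$, and from now on $r_0=\chi(r)$. By Lemma~\ref{lem:zeros}, the vectors $V_0,\dots,V_k$ are dependent for every $\sigma$. Near the base point any $k$ of them are independent, and $V_1,\dots,V_k,V_0'$ is a basis. Thus
\begin{equation}\label{eq:w}
V_0=\sum_{j=1}^kw_jV_j,\qquad w_j\ne0,\qquad\sum_jw_j=1,
\end{equation}
where the last identity comes from the first components. Moreover, the functions
\[
r,\qquad z_j=U_j(r_j;\sigma)\ \ (1\le j\le k),\qquad P=U_0'(\chi(r);\sigma)
\]
are local coordinates in place of $(r,\sigma)$. We work in a small cube in these coordinates. By \eqref{eq:w}, $dU_0=\sum_jw_j\,dz_j$ when $r$ is fixed. Hence
\begin{equation}\label{eq:Phi}
U_0(\chi(r);\sigma)=\Phi(r,z),\qquad w_j=\partial\Phi/\partial z_j,
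\end{equation}
for an analytic function $\Phi$ that does not involve $P$.

\medskip\noindent\emph{Step 3: the form of the relation.}
Differentiate \eqref{eq:Phi} in $r_j$ with $\sigma$ fixed. This gives
\[
U_j'=(P\chi_j-\Phi_j)/w_j .
\]
Differentiate once more in $r_i$, where $i\ne j$, and write $Q=U_0''(\chi(r);\sigma)$:
\[
Q\chi_i\chi_j+P\chi_{ij}=\Phi_{ij}+U_i'\,\partial_{r_j}w_i+U_j'\,\partial_{r_i}w_j+U_i'U_j'\,\partial_{z_i}w_j .
\]
Therefore $Q=Q_2P^2+Q_1P+Q_0$, where the coefficients are functions of $(r,z)$ and
\begin{align}
Q_2&=\frac{\partial_{z_i}w_j}{w_iw_j},\label{eq:Q2}\\
Q_1&=-\frac{\chi_{ij}}{\chi_i\chi_j}+\frac{\partial_{r_j}\log|w_i|-Q_2\Phi_j}{\chi_j}+\frac{\partial_{r_i}\log|w_j|-Q_2\Phi_i}{\chi_i}.\label{eq:Q1}
\end{align}
Since $Q$ does not depend on the pair $i\ne j$, neither do these coefficients.

The vector field $\chi_i^{-1}\partial/\partial r_i-\chi_j^{-1}\partial/\partial r_j$, taken with $\sigma$ fixed, annihilates $\chi$, and hence also $P$ and $Q$. In the coordinates $(r,z,P)$ it equals $T_0+PT_1$, where
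\[
T_1=\frac{\partial_{z_i}}{w_i}-\frac{\partial_{z_j}}{w_j},\qquad
T_0=\frac1{\chi_i}\Big(\partial_{r_i}-\frac{\Phi_i}{w_i}\partial_{z_i}\Big)-\frac1{\chi_j}\Big(\partial_{r_j}-\frac{\Phi_j}{w_j}\partial_{z_j}\Big).
\]
The coefficients of $P^3$ and $P^2$ in $(T_0+PT_1)Q=0$ give
\begin{equation}\label{eq:two}
T_1Q_2=0,\qquad T_0Q_2+T_1Q_1=0 .
\end{equation}

The first equation, for all pairs, says that $\nabla_zQ_2$ is proportional to $(w_1,\dots,w_k)$. Differentiating $\sum_lw_l=1$ shows that $\sum_l\partial_{z_l}$ annihilates every $w_j$, and hence $Q_2$. So $\nabla_zQ_2=0$, and we may write $Q_2=-\xi(r)$. Now \eqref{eq:Q2} gives $\partial_{z_i}\log|w_j|=-\xi w_i$ for $i\ne j$, and therefore $\partial_{z_j}\log|w_j|=\xi(1-w_j)$. Integrating,
\begin{equation}\label{eq:wj}
w_j=c_j(r)\,e^{\xi(r)(z_j-\Phi)},\qquad c_j(r)\ne0 .
\end{equation}

We show that $\xi$ is constant. Put $e_j(r)=\xi_j/\chi_j$. By \eqref{eq:Q1} and \eqref{eq:wj}, $Q_1$ equals $e_j(z_i-\Phi)+e_i(z_j-\Phi)$ plus a function of $r$ alone. Since $T_1\Phi=0$, the second equation in \eqref{eq:two} becomes
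\begin{equation}\label{eq:e}
e_j\,(1+1/w_i)=e_i\,(1+1/w_j).
\end{equation}
By \eqref{eq:wj}, $T_1w_i=\xi$ and $T_1w_j=-\xi$. Where $\xi\ne0$, applying $T_1$ to \eqref{eq:e} once and twice gives
\[
e_j/w_i^2=-e_i/w_j^2,\qquad e_j/w_i^3=e_i/w_j^3 .
\]
If $e_j\ne0$, these imply $w_j=-w_i$ and $e_i=-e_j$, and then \eqref{eq:e} reduces to $2e_j=0$. So $\nabla\xi=0$ wherever $\xi\ne0$. Thus $\nabla(\xi^2)=0$ everywhere, and $\xi$ is constant.

\medskip\noindent\emph{Step 4: linearity.}
By \eqref{eq:w} and \eqref{eq:wj}, $e^{\xi U_0}V_0=\sum_jc_j(r)e^{\xi U_j}V_j$. Set $\tau=0$. For each $\theta$ near $\theta^*$, every component of $f_\theta^\xi S_\theta$, restricted to the curves $\gamma_0,\dots,\gamma_k$, thus gives a solution $(y_0,\dots,y_k)$ of the same linear equation
\begin{equation}\label{eq:lin}
y_0(\chi(r))=\sum_{j=1}^kc_j(r)\,y_j(r_j),\qquad r\text{ in a fixed ball about }r^* .
\end{equation}
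Let $Y(r)=(y_1(r_1),\dots,y_k(r_k),y_0'(\chi(r)))$. Differentiating \eqref{eq:lin} in $r_j$ expresses $y_j'$ linearly in terms of $Y$. Differentiating in $r_1$ and $r_2$ then does the same for $y_0''$. So $Y$ satisfies a homogeneous linear differential equation along every ray from $r^*$, and a solution of \eqref{eq:lin} is determined by $Y(r^*)$. The solution space therefore has dimension at most $k+1$.

By \eqref{eq:uniq}, the $k+1$ solutions obtained at $\theta^*$ are independent, so they form a basis. Using \eqref{eq:uniq} again, we obtain matrices $N(\theta)$ such that
\[
f_\theta^\xi\,S_\theta=N(\theta)\,f_{\theta^*}^\xi\,S\qquad\text{on }\cX,\text{ for }\theta\text{ near }\theta^* .
\]
If $\xi\ne0$, the first row says that $(f_\theta/f_{\theta^*})^\xi\in\cS$. If $\xi=0$, all scores at $\theta$ lie in $\cS$, and integration from $\theta^*$ gives $\log(f_\theta/f_{\theta^*})\in\cS$.

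Finally, choose points $\bar x_0,\dots,\bar x_k$ and a basis $s_0,\dots,s_k$ of $\cS$ with $s_i(\bar x_j)=\ID\{i=j\}$. A function $F$ lies in $\cS$ exactly when $F=\sum_iF(\bar x_i)s_i$. For the two functions above this identity is analytic in $\theta$, so it extends to the connected set $\Theta$. We obtain (P) when $\xi\ne0$ and (E) when $\xi=0$.
\end{proof}

\end{document}
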